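# Receiver Quantization Under Worst-Case Noise: Minimax Loading Factor and the Least Rate Loss at High Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Pang, and Zhang analyzed a Gaussian codebook with nearest neighbor decoding behind a $2K$-level mid-rise uniform quantizer. In Gaussian noise, the best loading factor scales like $2\sqrt{\ln(2K)}$ and the rate loss like $\mathsf{SNR}\ln(2K)/(3K^2)$. We determine how far these results can be strengthened at a fixed signal-to-noise ratio (SNR) and high resolution. The noise is allowed to be any i.i.d. sequence that is independent of the input and obeys a power constraint. We construct a three-point noise under which the above loading factor loses $K^{-2\mathsf{SNR}/(1+\mathsf{SNR})+o(1)}$ in generalized mutual information. The minimax loading factor scales instead like $2\sqrt{(1+1/\mathsf{SNR})\ln(2K)}$. We then treat arbitrary thresholds whose Gaussian minimum mean square error $D$ tends to zero. With redesigned representation points, the same codebook and decoder lose at most $(1+o(1))\,\mathsf{SNR}\cdot D$ for all such noises simultaneously. A matching lower bound shows that no code or decoder does better to first order, even in Gaussian noise.

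## I. Introduction

A digital receiver observes its signal through an analog-to-digital converter of finite resolution and finite range. Zhou, Pang, and Zhang [1] quantified the resulting loss for a standard transceiver, consisting of an independent and identically distributed (i.i.d.) Gaussian codebook, a uniform quantizer, and a nearest neighbor decoder. Using the generalized mutual information (GMI), they found an overload loss of order $e^{-L^2/2}/L^3$ at loading factor $L$ and a granular loss of about $\mathsf{SNR}\,\ell^2/12$ at step size $\ell$. With $2K$ levels, the best $L$ scales like $2\sqrt{\ln(2K)}$, as it does in source quantization [2]. The extended version [3] expresses the optimized loss through the mean square error of the quantizer.

These results assume Gaussian noise. Yet a principal reason to use this transceiver is that, without quantization, its rate depends on the noise only through the noise power, as proved by Lapidoth [4]. Can the results of [1] be extended to all noises of a given power? Conversely, can a better code or decoder reduce the loss?

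Zhang [5] noted that the underlying GMI formula remains valid for non-Gaussian noise, but did not pursue that case. Games between a communicator and a jammer with quantized outputs were studied in [6], [7], with emphasis on saddle points and the form of optimal strategies. Mutual information bounds for jammed multiantenna receivers of finite resolution appear in [8]. For Gaussian noise, [9] establishes the discreteness of optimal inputs, and [10], [11] study capacity under dithered quantization, with infinitely many levels or negligible overload. To our knowledge, these works give neither the minimax loading factor nor the first-order capacity loss of a general fine quantizer.

In this paper we answer both questions at fixed SNR. The table lists the leading terms of the loss from $\ln(1+\mathsf{SNR})$ as $K\to\infty$, with $\rho=\mathsf{SNR}/(1+\mathsf{SNR})$. The first two rows concern the GMI of the standard transceiver.

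| Design | Gaussian noise | Worst-case noise |
|---|---|---|
| Mid-rise, loading factor of [1] | $\mathsf{SNR}\frac{\ln(2K)}{3K^2}$, from [1] | $K^{-2\rho+o(1)}$ |
| Mid-rise, best loading factor | $\mathsf{SNR}\frac{\ln(2K)}{3K^2}$, from [1] | $(1+\mathsf{SNR})\frac{\ln(2K)}{3K^2}$ |
| Best uniform thresholds, code, and decoder | $\mathsf{SNR}\frac{\ln(2K)}{3K^2}$ | $\mathsf{SNR}\frac{\ln(2K)}{3K^2}$ |
| Best thresholds, code, and decoder | $\mathsf{SNR}\frac{\sqrt3\pi}{8K^2}$ | $\mathsf{SNR}\frac{\sqrt3\pi}{8K^2}$ |

Sec. II gives the model. Sec. III reduces the worst case to a function of one variable, using the variational form of efficacy from robust estimation and detection [12], [13]. Secs. IV-A and IV-B construct the unfavorable noise and find the minimax loading factor. Sec. IV-C restores robustness for every sufficiently fine set of thresholds, by a correction that solves Stein's equation [14]. Sec. IV-D proves the matching lower bound on the loss.

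*Notation*: $G$ is a standard normal variable with density $\phi$ and tail function $Q$, and $\lambda=\phi/Q$. We use the standard facts that $0<\lambda'<1$, that $u<\lambda(u)<u+1/u$ for $u>0$, and that $\lambda(u)=u+1/u+O(u^{-3})$ as $u\to\infty$. Relative entropy is written $\mathrm{KL}$, $[x]_+=\max(x,0)$, and rates are in nats per complex channel use. Implied constants may depend on parameters that are held fixed.

## II. System Model

The channel is
$$Y_n=q\big(\mathrm{Re}(X_n+Z_n)\big)+\mathrm j\,q\big(\mathrm{Im}(X_n+Z_n)\big).\tag{1}$$
We absorb the channel gain and the gain control into the scale, so that the signal power is $2\rho$ and the nominal noise power is $2(1-\rho)$, where $0<\rho<1$. Each real branch then has nominal power one. A noise is *admissible* if it is i.i.d., independent of the message and codebook, and satisfies $\mathrm E|Z|^2\le2(1-\rho)$. Put $C=\ln(1+\mathsf{SNR})$.

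*1) Codebook and Decoder:* The standard transceiver draws its codewords with i.i.d. $\mathcal N_{\mathbb C}(0,2\rho)$ entries and decides
$$\hat m=\arg\min_m\sum_n|Y_n-aX_n(m)|^2.\tag{2}$$

*2) General Quantizer and Uniform Quantizer:* Finitely many thresholds divide $\mathbb R$ into a partition $\mathcal T$ of intervals $I_k$, called cells. The map $q\not\equiv0$ is constant on each cell, and its values are the representation points. Define
$$P_k=\Pr(G\in I_k),\qquad c_k=\mathrm E[G\mid G\in I_k],\qquad v_k=\mathrm{Var}(G\mid G\in I_k).$$
The *distortion* of $\mathcal T$ is $D=\sum_kP_kv_k$. If some cell contains an interval of length $x$ lying in $[-y,y]$, then
$$D\ge\phi(y)\,x^3/12.\tag{3}$$

The *mid-rise uniform quantizer* has thresholds $k\ell$ for $|k|<K$ and representation points $\pm(k-\frac12)\ell$ for $1\le k\le K$. Its loading factor is $L=K\ell$.

*3) Capacities:* Let $C_{\rm G}(\mathcal T)$ be the capacity in Gaussian noise of nominal power when the decoder observes the cell indices. Let $C_{\rm W}(\mathcal T)$ be the supremum of rates at which a single sequence of random codes and decoders has vanishing error probability for each admissible noise. Both use the average power constraint $2\rho$. By Fano's inequality, $C_{\rm W}\le C_{\rm G}$.

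## III. Achievable Rate: Exact Results

For a given $a$, the standard transceiver achieves the GMI [15]
$$\sup_{s\ge0}\ \mathrm E\ln\frac{e^{-s|Y-aX|^2}}{\mathrm E\big[e^{-s|Y-aX'|^2}\mid Y\big]},\tag{4}$$
where $X'$ is an independent copy of $X$. We write $I_{\rm GMI}$ for its maximum over $a$.

**Proposition 1** [5]: *For a memoryless channel with i.i.d. complex Gaussian codebook and $0<\mathrm E|Y|^2<\infty$,*
$$I_{\rm GMI}=-\ln\left(1-\frac{|\mathrm E[XY^*]|^2}{\mathrm E|X|^2\,\mathrm E|Y|^2}\right).$$

Let $W$ equal $\mathrm{Re}\,Z$ or $\mathrm{Im}\,Z$ with probability $\frac12$ each, independently of $G$. Then $\mathrm EW^2\le1-\rho$. Set
$$V=\sqrt\rho\,G+W,\qquad \mathcal A=\frac{\mathrm E[G\,q(V)]}{\sqrt\rho},\qquad\mathcal B=\mathrm E[q(V)^2],\qquad\gamma=1-\frac{\mathcal A^2}{\mathcal B}.$$
Let $p_z$ be the $\mathcal N(z,\rho)$ density, and let $\mathrm E_z$ denote expectation with $W=z$. With $w_z=p_z/\phi$ and $r_z(y)=-w_z'(y)/w_z(y)=(y-z)/\rho-y$, define
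$$\Phi_q(z)=\int\big[(q(y)-y)^2-2(q(y)-y)\,r_z(y)\big]\,w_z(y)\phi(y)\,\mathrm dy.\tag{5}$$
Expanding the integrand gives the equivalent form
$$\Phi_q(z)=\mathrm E_z[q(V)^2]-\frac2{\sqrt\rho}\,\mathrm E_z[G\,q(V)]+2-\rho-z^2.\tag{6}$$

**Proposition 2**: *For every admissible noise, $I_{\rm GMI}=C-\ln(1+\gamma\,\mathsf{SNR})$, and*
$$\gamma+\frac{(\mathcal B-\mathcal A)^2}{\mathcal B}=1-2\mathcal A+\mathcal B=\mathrm E\Phi_q(W)+\mathrm EW^2-(1-\rho).\tag{7}$$
*Suppose further that $\sup_z\Phi_q(z)\le\gamma_0$ at $\mathsf{SNR}_0$, where $0\le\gamma_0<1$. Then the fixed choice $a=1-\gamma_0$ achieves the rate $C-\ln(1+\gamma_0\mathsf{SNR})$ for every $\mathsf{SNR}\ge\mathsf{SNR}_0$ and every admissible noise.*

*Proof:* Each real component of $X$ is independent of the other component of $Y$. Hence $\mathrm E[XY^*]=2\rho\mathcal A$ and $\mathrm E|Y|^2=2\mathcal B$, and Proposition 1 gives the rate formula. Identity (7) follows from (6).

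Under the further hypothesis, $1-2\mathcal A+\mathcal B\le\gamma_0$ at $\mathsf{SNR}_0$. Integration by parts expresses $\mathcal A$ as the sum of the jumps of $q$, weighted by the density of $V$ at the thresholds. Thus $\mathcal A$ and $\mathcal B$ depend only on $q$ and the law of $V$. Every law of $V$ that is possible at a higher SNR is also possible at $\mathsf{SNR}_0$, since part of the Gaussian signal can be moved into $W$. The inequality therefore holds at every higher SNR.

Put $\tau=\rho(1-\rho+\rho\gamma_0)$. Then
$$\mathrm E|X-\rho Y|^2=2\rho\big(1-\rho+\rho(1-2\mathcal A+\mathcal B)\big)\le2\tau.$$
For $a=1-\gamma_0$ and $s=\rho/(2\tau a)$, the ratio in (4) equals
$$\frac\rho\tau\exp\left(\frac{|X|^2}{2\rho}-\frac{|X-\rho Y|^2}{2\tau}\right).$$
Its expected logarithm is at least $\ln(\rho/\tau)=C-\ln(1+\gamma_0\mathsf{SNR})$. ∎

For Gaussian noise of nominal power, $V$ is standard normal and $\mathcal A=\mathrm E[Vq(V)]$. In that case
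$$\gamma=\min_t\mathrm E\big(G-t\,q(G)\big)^2\ge D,\tag{8}$$
and $\gamma$ is the SNR-independent parameter of [1]. Its worst-case value turns out to depend strongly on the SNR.

## IV. High-Resolution Asymptotic Results

### A. Decay of the Worst-Case Rate Loss

For the mid-rise uniform quantizer, let $\Gamma(K,L)$ be the supremum of $\gamma$ over admissible noises. The worst-case loss in GMI is $\ln(1+\Gamma\,\mathsf{SNR})$, even when $a$ is tuned to the noise.

**Theorem 1**: *Fix the SNR. As $L\to\infty$ and $\ell L\to0$,*
$$\Gamma(K,L)=\frac{\ell^2}{12}+O(\ell^4)+(1+o(1))\,\bar\Gamma(L),\qquad\bar\Gamma(L)=\frac{2e^{1-\rho}}{(1-\rho)\rho^{3/2}}\cdot\frac{\phi(\sqrt\rho\,L)}{L^5}.\tag{9}$$
*The same expansion holds for $\gamma$ under the noise whose real and imaginary parts are independent with law*
$$\Pr(W=z^*)=\Pr(W=-z^*)=\frac{1-\rho}{2z^{*2}},\qquad z^*=(1-\rho)\left(L+\frac1L\right),\tag{10}$$
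*and $W=0$ otherwise.*

*Proof:* We separate the granular and overload terms, bound the latter for every $z$, and then evaluate it at $z^*$.

*Granular term.* Let $q_\infty$ be the mid-rise quantizer with infinitely many levels. Its error $\varepsilon(y)=q_\infty(y)-y$ has period $\ell$, mean zero, and mean square $\ell^2/12$. By (5),
$$\Phi_{q_\infty}(z)=\mathrm E_z[\varepsilon(V)^2]+2z\,\mathrm E_z[\varepsilon(V)]-2(1-\rho)\frac{\mathrm d}{\mathrm dz}\mathrm E_z[\varepsilon(V)].$$
Gaussian averaging multiplies the $n$th Fourier coefficient by $e^{-2\pi^2n^2\rho/\ell^2}$. Hence, uniformly in $z$,
$$\Phi_{q_\infty}(z)=\ell^2/12+O\big((1+|z|)\ell^4\big).\tag{11}$$

*Overload term.* The quantizer $q$ lacks the jumps of $q_\infty$ at $\pm k\ell$ for $k\ge K$. At $k\ell$, the function $q_\infty$ jumps by $\ell$ and its square jumps by $2k\ell^2$. So (6) gives $\Phi_q(z)=\Phi_{q_\infty}(z)+\Psi(z)+\Psi(-z)$, where
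$$\Psi(z)=2\ell\sum_{k\ge K}\left[p_z(k\ell)-k\ell\,Q\left(\frac{k\ell-z}{\sqrt\rho}\right)\right].$$
Put $u=(L-z)/\sqrt\rho$, $u_0=\sqrt\rho L$, $\delta=\ell/\sqrt\rho$, and $x_j=j\delta$. Then
$$\Psi(z)=2\delta\sum_{j\ge0}Q(u+x_j)\big[\lambda(u+x_j)-u_0-\rho x_j\big].\tag{12}$$

*Upper bound.* Let $u\ge1$. Consecutive weights $Q(u+x_j)$ have ratio at most $e^{-u\delta}$. Comparison with a geometric sequence shows that $\delta\sum_jQ(u+x_j)\le\phi(u)(1+u\delta)/u^2$, and that the weighted mean of $x_j$ is at most $1/u$. The bracket in (12) is at most $u+1/u-u_0+(1-\rho)x_j$. Therefore
$$\Psi(z)\le2\phi(u)\,\frac{1+u\delta}{u^2}\left[u-u_0+\frac{2-\rho}u\right]_+.\tag{13}$$
For large $L$, the right side vanishes on $1\le u\le u_0-3/u_0$.

We also have $\Psi(z)\le0$ for $u<1$. Indeed, the terms with $u+x_j<1$ are negative. The remaining terms are bounded by the sum (12) started at a point of $[1,1+\delta)$.

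It remains to consider $u=u_0+t/u_0$ with $t\ge-3$, that is, $z=(1-\rho)L-t/L$. Since $\phi(u)\le\phi(u_0)e^{-t}$ and $u_0\delta=\ell L\to0$, (13) yields, uniformly in $t$,
$$\Psi(z)\le(1+o(1))\,\frac{2\phi(u_0)}{u_0^3}\,e^{-t}\,[t+2-\rho+o(1)]_+.$$
The function $e^{-t}(t+2-\rho)$ has maximum $e^{1-\rho}$, at $t=\rho-1$. Put $H=2e^{1-\rho}\phi(u_0)/u_0^3$. For $t>L$ the bound is $o(H/L^2)$. For $-3\le t\le L$ we have $z=(1+o(1))(1-\rho)L>0$. Thus, uniformly over all real $z$,
$$\Psi(z)+\Psi(-z)\le(1+o(1))\frac{Hz^2}{(1-\rho)^2L^2}+o\left(\frac H{L^2}\right).$$
Now use (7), (11), and $\mathrm EW^2\le1-\rho$. Since $\bar\Gamma(L)=H/((1-\rho)L^2)$, the upper bound in (9) follows.

*Lower bound.* The point $z^*$ corresponds to $t=\rho-1$. In the variable $\omega=u_0x_j$, the quantity $u_0^3\Psi(z^*)/(2\phi(u_0))$ is a Riemann sum of mesh $\ell L$. Its summand converges locally uniformly to $e^{-t-\omega}(t+1+(1-\rho)\omega)$ and is $O((1+\omega)e^{-\omega})$. Hence $\Psi(z^*)\sim H$.

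For $z\le0$, (12) gives $|\Psi(z)|=O(\phi(L/\sqrt\rho))=o(\bar\Gamma)$. So under (10), $\mathrm E\Phi_q(W)$ has the expansion (9), and $\mathrm EW^2=1-\rho$.

For this noise, $q_\infty$ has $\mathcal A=1+O(\ell^4)$ by the Fourier estimate above. Removing the outer jumps changes $\mathcal A$ by $O(\phi(u_0))$. By (7),
$$\mathcal B-\mathcal A=\mathrm E\Phi_q(W)+\mathcal A-1=O\big(\ell^2+\phi(u_0)\big).$$
Consequently $(\mathcal B-\mathcal A)^2/\mathcal B=O(\ell^4)+o(\bar\Gamma)$, and (7) completes the proof. ∎

The noise (10) has mean zero and exactly the nominal power, so a gain control based on power treats it like Gaussian noise. Much larger impulses would be clipped, to the receiver's benefit. An impulse of size $(1-\rho)L$ leaves only $\rho L$ for the signal to supply before overload occurs. This has probability $Q(\sqrt\rho L)$, far larger than $Q(L)$.

### B. Minimax Loading Factor: Asymptotics and Estimation

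**Theorem 2**: *Fix the SNR, and let $K\to\infty$ for the mid-rise uniform quantizer.*

1. *If $L\sim2\sqrt{\ln(2K)}$, as holds for the Gaussian-optimal loading factor, the worst-case loss in GMI is $K^{-2\rho+o(1)}$.*
2. *For large $K$, $\Gamma(K,\cdot)$ has a minimizer. Every minimizer satisfies $L^\circ=\hat L+o(1/\hat L)$, where $\hat L$ is the positive solution of*
$$\rho L^2+10\ln L-\ln\frac{9e^{2-2\rho}}{2\pi\rho(1-\rho)^2}=4\ln(2K).\tag{14}$$
*In particular, $L^\circ\sim2\sqrt{(1+1/\mathsf{SNR})\ln(2K)}$, and the minimax loss in GMI is asymptotic to $(1+\mathsf{SNR})\ln(2K)/(3K^2)$.*

*Proof:* Part 1 follows by substitution into (9).

Equation (14) is equivalent to $6\rho K^2\bar\Gamma(\hat L)=1$. Thus $\hat L^2\sim4\ln(2K)/\rho$, and Theorem 1 gives $\Gamma(K,\hat L)\sim\ln(2K)/(3\rho K^2)$.

Consider any $L=L_K$ with $\Gamma(K,L)\le\Gamma(K,\hat L)$. Applying (8) and (3) to the innermost and outermost cells gives
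$$\Gamma(K,L)\ge D\ge\tfrac1{12}\max\big\{\phi(1)\min(\ell,1)^3,\ \phi(L+1)\big\}.\tag{15}$$
For each large $K$, this confines $L$ to a compact subset of $(0,\infty)$. A minimizer exists because $\Gamma(K,\cdot)$ is a supremum of continuous functions, and so is lower semicontinuous.

Inequality (15) also forces $L\to\infty$ and $\ell^3=O(K^{-2}\ln K)$, so $\ell L=K\ell^2\to0$. Theorem 1 therefore applies, and $\ell^4=o(K^{-2})$. Put $t=\rho(L^2-\hat L^2)/2$. Multiplying $\Gamma(K,L)\le\Gamma(K,\hat L)$ by $6\rho K^2$ gives
$$t+(1+o(1))(\hat L/L)^5e^{-t}\le1+o(1).$$
This bounds $t$ from above. It also bounds $t$ from below, because $\hat L/L>1$ when $t<0$. Hence $L/\hat L\to1$ and $t+e^{-t}\le1+o(1)$, which forces $t\to0$. Thus $L-\hat L=o(1/\hat L)$. The stated loss follows from (9) and $\mathsf{SNR}/\rho=1+\mathsf{SNR}$. ∎

At an SNR of 0 dB, the loading factor of [1] thus reduces the worst-case loss by only 3 dB per bit asymptotically. Enlarging it to $L^\circ$, by a factor tending to $\sqrt2$, restores 6 dB per bit, but the loss remains twice the Gaussian optimum.

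### C. Robust Representation Points

The remaining penalty can be removed by a digital lookup table, with no change to the thresholds or the gain. We prove this for arbitrary thresholds, starting with three lemmas.

We use two published facts.

- A real log-concave variable $\xi$ with mean zero and variance $v$ has density at most $v^{-1/2}$ and satisfies $\Pr(|\xi|>t\sqrt v)\le e^{1-t}$ [16]. In particular, $\mathrm E|\xi|^3\le17v^{3/2}$.
- Conditioning a Gaussian variable on an interval does not increase its variance [17].

For small $D$, define $\Lambda>0$ by $\phi(\Lambda)=D$. Call a cell *relevant* if it meets $[-\Lambda-1,\Lambda+1]$.

**Lemma 1**: *As $D\to0$, the following hold uniformly over partitions.*

1. *Every cell meeting $[-\Lambda+1,\Lambda-1]$ has length at most $\eta=3e^{-\Lambda/6}$.*
2. *$\max_kv_k\to0$, and every relevant cell has $|c_k|\le\Lambda+2$.*
3. *The irrelevant cells contribute $o(D)$ to $D$. Merging them into the nearest relevant cells increases the distortion by $o(D)$ and preserves parts 1 and 2 with the same $\Lambda$.*

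*Proof:* A cell violating part 1 contains an interval of length $\eta$ within $[-\Lambda+\frac12,\Lambda-\frac12]$. Then (3) gives $D\ge\frac94e^{-1/8}D$, which is false.

For any cell, $c_k$ is the difference between the values of the conditional density $\phi/P_k$ at the two endpoints. Hence $|c_k|\le v_k^{-1/2}$. A cell not covered by part 1 therefore has $v_k\le(\Lambda-1)^{-2}$. A relevant cell has $|c_k|\le\lambda(\Lambda+1)\le\Lambda+2$. These arguments also apply after merging.

Both quantities in part 3 are at most
$$\mathrm E\big[(|G|+\Lambda+2)^2;\ |G|>\Lambda+1\big]=O(\Lambda e^{-\Lambda}D),$$
as is seen by keeping the old centroids of the relevant cells. ∎

For a cell with centroid $c$ and variance $v$, let $\xi$ have the law of $G-c$ conditioned on that cell. For a fixed $\kappa>0$, define
$$M(r)=\mathrm E\,e^{-r\xi-\kappa\xi^2/2},\qquad T(r)=\frac{(1+2\kappa)M''(r)-2rM'(r)}v.$$
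Let $f_r$ be the law of $\xi$ reweighted by $e^{-r\xi-\kappa\xi^2/2}/M(r)$.

**Lemma 2**: *As $v\to0$, uniformly over cells and over $r$ in any bounded set,*
$$M(r)=1+\tfrac v2(r^2-\kappa)+O(v^{3/2}),\quad M'(r)=vr+O(v^{3/2}),\quad M''(r)=v+O(v^{3/2}).\tag{16}$$
*Moreover, there are $R_0,v_0>0$, depending only on $\kappa$, such that $T(r)\le0$ whenever $|r|\ge R_0$ and $v\le v_0$.*

*Proof:* The tail bound gives $\mathrm E[|\xi|^je^{R|\xi|}]=O(v^{j/2})$ for fixed $j$ and $R$. Taylor expansion then gives (16).

Put $m=(\ln M)'$. The law $f_r$ is a Gaussian of variance $1/(1+\kappa)$ conditioned on an interval. Its variance is $m'(r)$ and its third central moment is $-m''(r)$. Hence
$$0<m'\le\frac1{1+\kappa},\qquad|m''|\le17(m')^{3/2}\le17m'.$$
For small $v$, (16) gives $m(-1)<0<m(1)$ and $m'(1)\le2m(1)$. Integrating the two bounds, we obtain for $r\ge1$
$$0<m(r)\le\frac{r+1}{1+\kappa},\qquad m'(r)\le19\,m(r).$$
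Therefore
$$\frac{vT}M=(1+2\kappa)(m^2+m')-2rm\le m\left[20(1+2\kappa)-\frac r{1+\kappa}\right].$$
This is negative for large $r$. Reflection handles negative $r$. ∎

The next lemma allows the loss of a cell to be charged to locations a fixed distance closer to the origin, where the cells are short.

**Lemma 3**: *For each $\epsilon>0$ and $\kappa>0$, there is a bounded, possibly signed, function $\psi$ supported on $[4,7]$ with $\int\psi\le1+\epsilon$ and the following property. Every cell with sufficiently small $v$ satisfies*
$$T(\pm r)\le\hat\psi(r):=\int\psi(x)\,e^{rx-\kappa x^2/2}\,\mathrm dx\qquad\text{for all }r\in\mathbb R.$$

*Proof:* Take $R\ge R_0$ and an even continuous $\chi$ with $\mathbf 1_{[-R,R]}\le\chi\le\mathbf 1_{[-R-1,R+1]}$. Put
$$F(r)=\chi(r)\big(1+2\kappa-2r^2+\epsilon/4\big).$$
Since $\mathrm E[1+2\kappa-2\kappa G^2]=1$, we can fix $R$ so that $\mathrm EF(\sqrt\kappa G)\le1+\epsilon/2$. By Lemma 2, $T\le\chi T\le F$ for small $v$. As $F$ is even, it suffices to arrange $\hat\psi\ge F$.

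Let $\Omega$ be the transform $\hat\psi$ of $\psi=\mathbf 1_{[4,7]}$. For continuous $g$ supported in $[5,6]$, the function $\hat g/\Omega$ lies in $C_0(\mathbb R)$, the space of continuous functions vanishing at infinity.

These functions are dense in $C_0(\mathbb R)$. Indeed, suppose a finite signed measure $\mu$ annihilates them. By Fubini's theorem, $\int e^{rx}\Omega(r)^{-1}\mu(\mathrm dr)=0$ for $5<x<6$. Uniqueness of the two-sided Laplace transform gives $\mu=0$, and the Hahn–Banach theorem gives density.

Choose $g$ with $|\hat g-F|\le\epsilon\Omega/12$, and set $\psi=g+\frac\epsilon{12}\mathbf 1_{[4,7]}$. Then $F\le\hat\psi\le F+\epsilon\Omega/6$. Since $\mathrm E\Omega(\sqrt\kappa G)=3$, we get $\int\psi=\mathrm E\hat\psi(\sqrt\kappa G)\le1+\epsilon$. ∎

**Theorem 3**: *Fix $\mathsf{SNR}_0>0$ and $\epsilon>0$. There is $D_0>0$ such that every partition with $D\le D_0$ admits representation points with the following property. The standard transceiver with $a=1-(1+\epsilon)D$ achieves the rate*
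$$C-\ln\big(1+(1+\epsilon)D\,\mathsf{SNR}\big)$$
*for every $\mathsf{SNR}\ge\mathsf{SNR}_0$ and every admissible noise. The points depend only on the partition, $\mathsf{SNR}_0$, and $\epsilon$.*

*Proof:* Work at $\mathsf{SNR}_0$, and take $\kappa=1/\rho-1$. By Proposition 2, after renaming $\epsilon$, it suffices to construct $q$ with $\sup_z\Phi_q(z)\le(1+3\epsilon)D$. Merge the irrelevant cells as in Lemma 1, keeping the original values of $D$ and $\Lambda$. Let $q_c$ map each resulting cell to its centroid.

*Step 1: Bounding the loss of the centroids.* With $r=r_z(c_k)$, we have
$$r_z(c_k+x)=r+\kappa x,\qquad w_z(c_k+x)=w_z(c_k)\,e^{-rx-\kappa x^2/2}.\tag{17}$$
By (5), cell $k$ therefore contributes exactly $P_kv_kw_z(c_k)T(r)$ to $\Phi_{q_c}(z)$, where $T$ is formed from that cell.

Let $\sigma_k=1$ if $c_k\ge0$ and $\sigma_k=-1$ otherwise. By Lemma 3 and (17), the contribution is at most $P_kv_k\int\psi(x)\,w_z(c_k-\sigma_kx)\,\mathrm dx$. Summing over cells gives
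$$\Phi_{q_c}(z)\le\int\nu\,w_z,\qquad\nu(y)=\sum_kP_kv_k\,\psi\big(\sigma_k(c_k-y)\big).\tag{18}$$
The function $\nu$ does not depend on $z$. By Lemma 1, it is supported in $[-\Lambda+2,\Lambda-2]$ and satisfies
$$\sup|\nu|=O(D),\qquad\int|\nu|=O(D),\qquad\int\nu\le(1+\epsilon+o(1))D.$$

*Step 2: Constructing the correction.* Let $J$ be the union of the cells meeting $[-\Lambda+2,\Lambda-2]$. This is an interval contained in $[-\Lambda+1,\Lambda-1]$. On $J$, define
$$\nu_1=\nu+\frac{\epsilon D}{|J|},\qquad\beta=\frac{\int_J\nu_1}{\int_J\phi},\qquad B(y)=\frac12\int_{\inf J}^y(\nu_1-\beta\phi).$$
Then $\beta\le(1+3\epsilon)D$ for small $D$. The function $B$ vanishes at both ends of $J$, and both $B$ and $B'$ are uniformly $O(D)$.

Set $q=q_c+b$, where $b=B(c_k)/\phi(c_k)$ on each cell $I_k\subset J$ and $b=0$ elsewhere. On a cell in $J$ we have $\phi(y)/\phi(c_k)=1+O(\Lambda\eta)$. Hence, on $J$,
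$$|b|=O(e^{-\Lambda}),\qquad|b\phi|=O(D),\qquad|b\phi-B|=O(D\Lambda\eta).\tag{19}$$

*Step 3: Verifying the bound.* By (5),
$$\Phi_q(z)=\Phi_{q_c}(z)+2\int_Jb\phi\,w_z'+\int_J\big[2b(q_c-y)+b^2\big]\phi\,w_z.$$
Suppose $|z|\le2\Lambda$. Then $|w_z'|=O(\Lambda)w_z$ on $J$, so (18) and (19) give
$$\Phi_q(z)\le\int_J\nu w_z+2\int_JBw_z'+O(D\Lambda^2\eta)\int_Jw_z.$$
Integrating the middle term by parts cancels the first term:
$$\Phi_q(z)\le\beta\int_Jp_z-\left(\frac{\epsilon D}{|J|}-O(D\Lambda^2\eta)\right)\int_Jw_z.$$
The expression in parentheses is positive for small $D$, because $|J|\le2\Lambda$ and $\Lambda^3\eta\to0$. Thus $\Phi_q(z)\le(1+3\epsilon)D$.

If $|z|>2\Lambda$, use $|q|\le\Lambda+2$ in (6). For large $\Lambda$ this gives
$$\Phi_q(z)\le(\Lambda+2)^2+2(\Lambda+2)/\sqrt\rho+2-4\Lambda^2<0.$$
The required bound therefore holds for every $z$. ∎

Theorem 3 applies in particular to the uniform thresholds at the loading factor of [1]. Changing only the representation points reduces their worst-case loss from $K^{-2\rho+o(1)}$ to $(1+o(1))\,\mathsf{SNR}\ln(2K)/(3K^2)$.

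### D. Lower Bound for All Codes and Decoders

A transmitter could try to avoid the coarse cells, or concentrate its constellation so that they hide less information. The following result shows that neither helps to first order.

**Theorem 4**: *Fix the SNR and $\epsilon\in(0,1)$. There is $D_1>0$ such that every partition satisfies*
$$C-C_{\rm G}(\mathcal T)\ge(1-\epsilon)\,\mathsf{SNR}\cdot\min(D,D_1).$$

*Proof:* Refining a partition cannot decrease capacity. Sliding in new thresholds one at a time lowers $D$ continuously to any smaller positive value. It therefore suffices to prove $C-C_{\rm G}\ge(1-o(1))\,\mathsf{SNR}\cdot D$ along every sequence of partitions with $D\to0$.

*Step 1: Splitting the loss.* In Gaussian noise, (1) consists of two independent uses of a real channel. By concavity of mutual information in the input law, it suffices to consider $V=X+\sqrt{1-\rho}\,G$ with an arbitrary real input satisfying $\mathrm EX^2\le\rho$. Let $p$ be the density of $V$, and let $U$ be its cell index. Since $\mathrm EV^2\le1$, we have $C/2-I(X;V)\ge\mathrm{KL}(p\|\phi)$. The chain rule gives
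$$C/2-I(X;U)\ge\mathrm{KL}(p\|\phi)+I(X;V\mid U).\tag{20}$$

In this proof, take $\kappa=\mathsf{SNR}=1/(1-\rho)-1$. We must bound (20) below by $(1-o(1))\kappa D/2$, so we may assume $\mathrm{KL}(p\|\phi)\le\kappa D$. Put $w=p/\phi$. Since $\int(\sqrt p-\sqrt\phi)^2\le\mathrm{KL}(p\|\phi)$,
$$\int_{-\Lambda+1}^{\Lambda-1}\big(\sqrt{w(y)}-1\big)^2\,\mathrm dy\le\frac{\kappa D}{\phi(\Lambda-1)}\to0.\tag{21}$$

*Step 2: The input as seen from a cell.* Choose any relevant cell $I_k$ from each partition in the sequence. By reflection, assume $c_k\ge0$. Let $\tilde w_x$ be the $\mathcal N(x,1-\rho)$ density divided by $\phi$. As in (17),
$$\tilde w_x(c_k+u)=\tilde w_x(c_k)\,e^{-ru-\kappa u^2/2},\qquad r=\frac{c_k-x}{1-\rho}-c_k.$$
Let $\mu$ be the image of the positive measure $\tilde w_x(c_k)P_X(\mathrm dx)$ under $x\mapsto r$. Then
$$\int e^{-ru}\mu(\mathrm dr)=e^{\kappa u^2/2}\,w(c_k+u).$$

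For $u\in[-5,-3]$, the point $c_k+u$ lies in the range of (21). The left side therefore converges to $e^{\kappa u^2/2}$ in $L^1[-5,-3]$. Being convex in $u$, it also converges pointwise on $(-5,-3)$.

Convergence of moment generating functions near zero implies weak convergence [18]. Apply this to $e^{4r}\mu(\mathrm dr)$ after normalization; its total mass tends to $e^{8\kappa}$. It follows that, for each fixed $R>0$ and $j=0,1,2$,
$$\int_{-R}^Rr^j\,\mu(\mathrm dr)\to\mathrm E\big[(\sqrt\kappa G)^j;\ |\sqrt\kappa G|\le R\big].\tag{22}$$

*Step 3: The information hidden by the cell.* Given $X=x$, the cell has probability $P_k\tilde w_x(c_k)M(r)$, and the conditional law of $V-c_k$ within it is $f_r$. Let $f$ be the law of $V-c_k$ given $U=k$. The contribution of the cell to $I(X;V\mid U)$ is
$$\iota_k=P_k\int\mathrm{KL}(f_r\|f)\,M(r)\,\mu(\mathrm dr).$$

Let $\tilde\mu$ be $M(r)\mu(\mathrm dr)$ restricted to $[-R,R]$, let $\alpha$ be its mass, and let $\bar f=\alpha^{-1}\int f_r\,\tilde\mu(\mathrm dr)$. By (16), $\tilde\mu$ also satisfies (22). A mixture minimizes the average relative entropy from its components, so
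$$\frac{\iota_k}{P_k}\ge\int\mathrm{KL}(f_r\|\bar f)\,\mathrm d\tilde\mu=\int\mathrm{KL}(f_r\|f_0)\,\mathrm d\tilde\mu-\alpha\,\mathrm{KL}(\bar f\|f_0).$$
For the first term, (16) gives
$$\mathrm{KL}(f_r\|f_0)=r\frac{M'(r)}{M(r)}-\ln\frac{M(r)}{M(0)}=\frac{v_kr^2}2+O(v_k^{3/2}).$$
For the second, bound relative entropy by the chi-square divergence:
$$\begin{aligned}\mathrm{KL}(\bar f\|f_0)&\le\frac1{\alpha^2}\iint\left[\frac{M(r+r')M(0)}{M(r)M(r')}-1\right]\tilde\mu(\mathrm dr)\,\tilde\mu(\mathrm dr')\\&=\frac{v_k}{\alpha^2}\left(\int r\,\mathrm d\tilde\mu\right)^2+O(v_k^{3/2}).\end{aligned}$$
This is $o(v_k)$ by (22). Using (22) once more and then letting $R\to\infty$, we obtain $\liminf\iota_k/(P_kv_k)\ge\kappa/2$.

The choice of cells was arbitrary, so this bound is uniform over relevant cells. Summing and using part 3 of Lemma 1 gives $I(X;V\mid U)\ge(1-o(1))\kappa D/2$, as required in (20). ∎

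**Corollary 1**: *Fix the SNR. Along every sequence of partitions with $D\to0$,*
$$C-C_{\rm W}(\mathcal T)\ \sim\ C-C_{\rm G}(\mathcal T)\ \sim\ \mathsf{SNR}\cdot D.$$
*As $K\to\infty$, the infimum of either loss over uniform thresholds with $2K$ cells is asymptotic to $\mathsf{SNR}\ln(2K)/(3K^2)$. Over all partitions into $2K$ intervals, it is asymptotic to $\sqrt3\pi\,\mathsf{SNR}/(8K^2)$.*

*Proof:* The first claim combines Theorems 3 and 4. These theorems also reduce the other two claims to minimizing $D$.

For uniform thresholds, the optimal mid-rise quantizer of a Gaussian source has mean square error asymptotic to $\ln(2K)/(3K^2)$ [2]. This bounds the least $D$ from above. Conversely, if $D=O(K^{-2}\ln K)$, the second inequality in (15) forces $\ell\to0$ and $L\ge(2-o(1))\sqrt{\ln(2K)}$. Cells within any fixed bounded interval have $v_k\sim\ell^2/12$. Letting that interval grow gives $D\ge(1-o(1))L^2/(12K^2)$.

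For arbitrary thresholds, the least $D$ is asymptotic to $\frac{\sqrt3\pi}2(2K)^{-2}$ by the Panter–Dite formula [19]. ∎

The corollary also covers quantizers whose loss is dominated by overload. For uniform thresholds, letting $K\to\infty$ and then $L\to\infty$ gives $D\sim2\phi(L)/L^3$. Hence no code or decoder improves the order of the overload loss found in [1, Theorem 2].

## V. Conclusion

At fixed SNR, the high-resolution loss obtained in [1] is, to first order, the least that uniform thresholds permit with any code and decoder. The mid-rise receiver does not retain this performance when only the noise power is known: both its overload exponent and its best loading factor change with the SNR. Redesigning the representation points recovers the Gaussian performance to first order, so Gaussian noise is asymptotically least favorable for every fine set of thresholds. Our proofs do not give explicit values of $D_0$ and $D_1$, and they do not cover an SNR that vanishes as the resolution grows.

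## References

[1] J. Zhou, S. Pang, and W. Zhang, "A high-resolution analysis of receiver quantization in communication," arXiv:2501.09961, 2025.

[2] D. Hui and D. L. Neuhoff, "Asymptotic analysis of optimal fixed-rate uniform scalar quantization," *IEEE Trans. Inf. Theory*, vol. 47, no. 3, 2001.

[3] J. Zhou, S. Pang, and W. Zhang, "An information-theoretic framework for receiver quantization in communication," arXiv:2505.12258, 2025.

[4] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 42, no. 5, 1996.

[5] W. Zhang, "A general framework for transmission with transceiver distortion and some applications," *IEEE Trans. Commun.*, vol. 60, no. 2, 2012.

[6] J. M. Borden, D. M. Mason, and R. J. McEliece, "Some information theoretic saddlepoints," *SIAM J. Control Optim.*, vol. 23, no. 1, 1985.

[7] M. V. Hegde, W. E. Stark, and D. Teneketzis, "On the capacity of channels with unknown interference," *IEEE Trans. Inf. Theory*, vol. 35, no. 4, 1989.

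[8] G. Marti, A. Stutz-Tirri, and C. Studer, "Fundamental limits for jammer-resilient communication in finite-resolution MIMO," arXiv:2405.05100, 2024.

[9] J. Singh, O. Dabeer, and U. Madhow, "Capacity of the discrete-time AWGN channel under output quantization," arXiv:0801.1185, 2008.

[10] T. Koch, "On the capacity of the dither-quantized Gaussian channel," arXiv:1401.6787, 2014.

[11] H. Atrsaei, M. Sarkiss, and M. Wigger, "Channel capacity under the subtractive dithered quantization model," arXiv:2606.28842, 2026.

[12] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, no. 1, 1964.

[13] H. V. Poor and J. B. Thomas, "Asymptotically robust quantization for detection," *IEEE Trans. Inf. Theory*, vol. 24, no. 2, 1978.

[14] C. Stein, "A bound for the error in the normal approximation to the distribution of a sum of dependent random variables," in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 2, 1972.

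[15] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, vol. 17, no. 2–3, 2020.

[16] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, no. 3, 2007.

[17] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, no. 4, 1976.

[18] J. H. Curtiss, "A note on the theory of moment generating functions," *Ann. Math. Statist.*, vol. 13, no. 4, 1942.

[19] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, no. 6, 1998.
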